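# The least control power for distributed average tracking of unstable linear reference signals driven by white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected undirected network of $N$ agents is to track the average of $N$ reference signals. The signals obey the same controllable and observable linear dynamics, with an exponentially unstable mode, and are driven by independent white noises. Each agent measures only its outputs relative to its neighbors, continuously and without error, and there is no communication. This note determines the least control power, averaged over time and agents, that keeps the mean-square tracking error bounded. On every graph, up to factors depending only on the linear dynamics, it equals
$$1+\frac1N\sum_{i=1}^N\sum_{\rho=2}^N\frac{1}{V_i(\rho)\log\rho},$$
where $V_i(\rho)$ is the number of agents within $\rho$ hops of agent $i$. This is of order $\log\log N$ on paths and rings, and is bounded on square grids. The lower bound covers all causal protocols, including nonlinear, adaptive and randomized ones. The upper bound is attained by a linear periodic protocol that uses a common clock and is designed with knowledge of the graph. Its peak input and bandwidth are not bounded uniformly in $N$.

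## I. Introduction

Distributed average tracking asks a group of agents to follow the average of their reference signals using local information; see the survey [1]. Chen, Cao and Ren [2] obtained exact tracking of signals with bounded derivatives by nonsmooth feedback, and high-order versions are now available [3]. Zhao, Duan and Li [4] treated references with general, possibly unstable, linear dynamics and unknown bounded inputs; see also [5]. Their edge-based algorithm feeds back relative states only. Its coupling strengths are at least $1/(2\lambda_2)$ and $f_0(N-1)$, where $\lambda_2$ is the algebraic connectivity and $f_0$ bounds the inputs. Their adaptive version avoids knowledge of these numbers, but its bounds still depend on them. They close by asking about relative output measurements.

These results raise the question of whether a large network is inherently expensive to control. With bounded inputs, large gains need not cost much, because exact tracking requires only the cancellation of those inputs. White-noise inputs cannot be cancelled, and so they expose the cost. For scalar unstable references, uniform static coupling then consumes power at least of order $1/\lambda_2$ per agent, which is $N^2$ on a path (Section V).

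The closest known limitations concern integrator agents. Bamieh, Jovanović, Mitra and Patterson [6] found dimension-dependent variance bounds for static, spatially invariant feedback on lattices. These were extended in [7] to controllers with one local state. It was shown in [8] that fixed-gain consensus of integrators of order at least three loses stability as $\lambda_2\to0$. The impossibility result [9] allows nonlinear controllers, but concerns string stability of sampled vehicle chains under deterministic disturbances. For a single unstable plant, the power needed for stabilization over a Gaussian channel is known [10]. In a network the question is harder, since agents can signal through the plant [11]. Even for two controllers, the available results establish optimality within constant factors [12].

This note answers the question on every connected graph for exponentially unstable, white-noise-driven references with exact relative measurements. There are three contributions. First, a lower bound on the average power is proved for all causal protocols. It shows that no fixed power budget keeps arbitrarily long strings of such agents together. Second, a linear periodic protocol, designed for the given graph, meets the bound within a constant factor and has an error bound independent of the graph. It uses relative outputs only, with no minimum-phase or relative-degree condition. Third, the optimal order is given by an explicit formula in terms of volume growth. To the best of my knowledge, it was not known even for a path.

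Several classical ideas are used: feedback coding [13], shallow-light trees [14], the energy bound on information in a Gaussian channel [15], the rectangle property of communication protocols [16], and the separation of signals by amplitude [17].

*Notations*: $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_{L^2}=(\mathbb E\|\cdot\|^2)^{1/2}$, and $\otimes$ is the Kronecker product. The vector $\mathbf 1_S$ is the indicator of $S$, and $M=I_N-\mathbf 1\mathbf 1^T/N$. A bar on $x$ or $r$ denotes the average over agents. Logarithms are natural unless marked. The relation $X\lesssim Y$ means $X\le cY$, where $c$ depends only on the system matrices $A,B,C$. The relation $X\asymp Y$ means $X\lesssim Y\lesssim X$.

## II. Preliminaries

### A. Graph Theory

**Assumption 1.** The graph $\mathcal G$ is undirected and connected, with $N\ge2$ vertices.

Let $\mathcal N_i$ be the set of neighbors of $i$. Let $V_i(\rho)$ be the number of vertices at distance at most $\rho$ from $i$, and put
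$$\Psi(\rho)=\sum_{i=1}^N\frac1{V_i(\rho)},\qquad \Lambda(\mathcal G)=1+\frac1N\sum_{\rho=2}^N\frac{\Psi(\rho)}{\log\rho}.\tag{1}$$
The function $\Psi$ is nonincreasing, and $\rho\Psi(\rho)\le N$ for $\rho\le N$.

A vertex set is *$\rho$-separated* if its pairwise distances exceed $\rho$. In a rooted forest, $\pi(j)$ is the parent of $j$, the set $\mathcal D_j$ consists of $j$ and its descendants, and $N_j=|\mathcal D_j|$.

Fix a vertex $o$. For $l\ge2$, let $R_l=2^{2^l}$, choose a maximal $R_l$-separated set $X_l$ containing $o$, and put $G_l=R_l(|X_l|-1)$. By maximality, every vertex is within $R_l$ of $X_l$.

**Lemma 1.** $\sum_{l\ge2}G_l\lesssim N\Lambda(\mathcal G)$.

**Proof**: Suppose $|X_l|\ge2$ and write $R=R_l$, so that $R<N$. The balls of radius $R/2$ around the points of $X_l$ are disjoint, and at most $N/R^2$ of them have more than $R^2$ vertices. From the center of each other ball, take a shortest path with $R/4$ vertices. Let $Z$ be the union of these paths. Then $G_l\le4|Z|+N/R$, and $V_q(R/4)\le R^2$ for $q\in Z$.

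Let $1\le\rho\le R/8$. A vertex $i$ is within $\rho$ of at most $3\rho$ points $q\in Z$, since those points lie on one shortest path. For each of them, $V_i(\rho)\le V_q(2\rho)$. Hence
$$3\rho\Psi(\rho)\ge\sum_{q\in Z}\frac{V_q(\rho)}{V_q(2\rho)}.$$
Take $\rho=2^j$ for $2^{l-2}\le j<2^{l-1}$. For each $q$, the product of these $2^{l-2}$ ratios is at least $R^{-2}$, so their arithmetic mean is at least $2^{-8}$. Therefore
$$|Z|\lesssim\sum_j\frac{2^j\Psi(2^j)}{j}\lesssim\sum_j\ \sum_{2^{j-1}<\rho\le2^j}\frac{\Psi(\rho)}{\log\rho}.$$
The ranges of $j$ are disjoint for different $l$. Summing over $l$ proves the lemma. ∎

**Lemma 2.** For each $k\ge2$, there is a rooted spanning forest $\mathcal F_k$ of $\mathcal G$ with roots $X_k$ such that
$$\sum_{j\notin X_k}\log N_j\lesssim N+\sum_{l=2}^k2^lG_l.\tag{2}$$
Either $\mathcal F_k$ is a single tree, or each of its trees has at least $R_k/2$ vertices.

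**Proof**: We define subgraphs $H_1,\dots,H_k$, starting with $H_1=\mathcal G$.

Let $2\le l<k$. Joining points of $X_l$ at distance at most $2R_l+1$ gives a connected graph on $X_l$. Thus some walk from $o$ of length at most $6G_l$ visits all of $X_l$. After every $R_{l+1}$ steps of this walk, attach a shortest path to $X_{l+1}$, as in the shallow-light construction [14]. Let $H_l$ be the union of the walk and these paths. It has at most $12G_l$ vertices other than $o$.

For all $1\le l<k$, every vertex of $H_l$ is now within $2R_{l+1}$ of $X_{l+1}$ inside $H_l$.

If $|X_k|=1$, let $H_k=\{o\}$. Otherwise, let $H_k$ consist of one shortest path with $R_k/2$ vertices starting at each point of $X_k$. These paths are disjoint and have at most $G_k$ vertices in total.

The *rank* of a vertex is the largest $l$ for which it belongs to $H_l$. A vertex of rank $l<k$ is not in $X_{l+1}$. Its parent is the next vertex on a shortest path to $X_{l+1}$ inside $H_l$. A nonroot vertex of rank $k$ takes its predecessor on its path in $H_k$ as parent.

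Along parent pointers the rank never decreases, and at most $2R_{l+1}$ vertices of rank $l$ are met. So the pointers define a forest with the stated tree sizes, and $\sum_{j\text{ of rank }l}N_j\le2R_{l+1}N$. Apply $\log N_j\le2\log R_{l+1}+N_j/R_{l+1}^2$ to the nonroot vertices of rank $l$, and sum over $l$. ∎

### B. Change of Measure

**Lemma 3** ([18, Sec. 7.2]). Let $W$ be a vector Wiener process with covariance $tI/2$. Let $Y$ be adapted and satisfy $dY=U(t,Y)dt+dW$, $Y(0)=0$, where $U$ is nonanticipative and $\mathbb E\int_0^T\|U\|^2dt<\infty$. Relative to the law of $W$ on $[0,T]$, the law of $Y$ has density
$$\exp\Big(2\int_0^TU^TdY-\int_0^T\|U\|^2dt\Big),$$
taken as zero where the last integral is infinite. In particular, the relative entropy is $\mathbb E\int_0^T\|U\|^2dt$.

Stochastic integrals that depend on a parameter are taken in jointly measurable versions [19].

## III. Distributed average tracking with relative output measurements

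The references and the agents are those of [4], with white noise as the reference input:
$$dr_i=Ar_i\,dt+B\,dw_i,\qquad \dot s_i=As_i+Bu_i,\quad s_i(0)=0,\qquad x_i=s_i+r_i,\quad y_i=Cx_i.\tag{3}$$
Here $x_i\in\mathbb R^n$, the $w_i$ are independent standard Wiener processes, and the $r_i(0)$ are arbitrary deterministic vectors. Relative state feedback is the case $C=I$.

**Assumption 2.** $(A,B)$ is controllable and $(A,C)$ is observable.

A *protocol* specifies each $u_i(t)$ as a measurable function of $t$, of the histories on $[0,t]$ of $y_j-y_i$ for $j\in\mathcal N_i$, and of a shared random seed independent of $w$. It may depend on $\mathcal G$ and on $i$. Weak solutions of the closed loop are allowed. Its error and power are
$$J=\limsup_{t\to\infty}\frac1N\sum_i\mathbb E\|x_i(t)-\bar r(t)\|^2,\qquad P=\limsup_{T\to\infty}\frac1{NT}\,\mathbb E\int_0^T\|u\|^2dt.$$
Let $P^*(\mathcal G)$ be the infimum of $P$ subject to $J<\infty$.

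Both ends of an edge see the same relative output, up to sign. The edge is therefore a channel with perfect feedback, and the scheme of Schalkwijk and Kailath [13] applies.

**Lemma 4.** Let $j\in\mathcal N_i$ and $\delta>0$. Consider $\ell$ consecutive time slots of any length $\Delta>0$, during which $u_j=0$. Suppose agent $i$ initially knows a real random variable $\alpha$. Then it has a linear feedback after which both agents know $\alpha+\delta Z$. Here $Z\sim\mathcal N(0,2)$ is a fixed linear functional of the increments of $w$ in the last slot. The expected input energy is
$$4^{1-\ell}\delta^{-2}\,\mathbb E\alpha^2+8(\ell-1).$$

**Proof**: Let $\mathcal T$ be the zero-state input-output operator of $(A,B,C)$ on $L^2[0,\Delta]$. Since $Ce^{At}B\not\equiv0$, its range contains a nonzero function that vanishes on $[0,\Delta/2]$. Free responses $Ce^{At}x_0$ are analytic, so this function is not one of them. Its component $h$ orthogonal to all free responses therefore satisfies $\kappa:=\mathcal T^*h\ne0$. Scale $h$ so that $\int\|\kappa\|^2dt=1$.

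If $u_i=c\kappa$ in slot $q$, both agents can compute
$$O_q=\int h^T(y_i-y_j)\,dt=c+Z_q,\qquad Z_q=\int\kappa^T(dw_i-dw_j).$$
Agent $i$ spends energy $c^2$ and learns $Z_q$. Take $c=2^{1-\ell}\alpha/\delta$ in the first slot and $c=-2Z_{q-1}$ in slot $q\ge2$. Then $\delta\sum_q2^{\ell-q}O_q=\alpha+\delta Z_\ell$, and the energy is as stated. ∎

Vectors are sent one coordinate at a time. Put $F=e^A$. On each interval $[t,t+1]$, with $t$ an integer, the agents use a prescribed rooted spanning forest and carry out three steps. Inputs are zero unless specified.

*Step (a): measurement.* On $[t,t+\frac13]$, define
$$\tilde x_i=\Big(\int_0^{1/3}e^{A^T\tau}C^TCe^{A\tau}d\tau\Big)^{-1}\int_0^{1/3}e^{A^T\tau}C^Ty_i(t+\tau)\,d\tau=x_i(t)+\nu_i.$$
The $\nu_i$ are independent, identically distributed, centered Gaussian vectors. By linearity, neighbors can compute $\tilde x_j-\tilde x_i$.

*Step (b): signaling.* During the next $1/(3N)$ time units, the following messages are sent by Lemma 4, one at a time. Going from the leaves to the roots, agent $i$ forms
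$$\alpha_i=\sum_{j:\pi(j)=i}\big[\hat\alpha_j+N_j(\tilde x_j-\tilde x_i)\big].$$
A nonroot agent sends this to its parent with $\delta=1$, which gives $\hat\alpha_i=\alpha_i+\varepsilon_i$. A root sets $\hat\alpha_i=\alpha_i$, $\hat\beta_i=-\alpha_i/N_i$ and $\varepsilon_i=\varepsilon_i'=0$.

Going back to the leaves, agent $i$ sends $\beta_j=\hat\beta_i+\tilde x_j-\tilde x_i$ to each child $j$ with $\delta=1/N_j$. This gives $\hat\beta_j=\beta_j+\varepsilon'_j/N_j$. Both $j$ and its parent now know
$$\phi_j=\hat\alpha_j+N_j\hat\beta_j.$$
At a root, the same formula gives zero.

*Step (c): correction.* On $[t+\frac23,t+1]$, agent $i$ applies the input of least energy for which
$$s_i(t+1)=F\Big[s_i(t)-\phi_i+\sum_{j:\pi(j)=i}\phi_j\Big].\tag{4}$$
This input also removes the effect of the agent's own signaling.

Let $\xi=(M\otimes I)x$. Let $\Pi(t)$ be the matrix that averages over each tree of the forest, and let $\omega_i=\int_t^{t+1}e^{A(t+1-\tau)}B\,dw_i$.

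**Lemma 5.** For any numbers of slots, $\bar x(t)=\bar r(t)$ at integer times, and $x(t+1)=(\Pi(t)\otimes F)x(t)+\zeta(t)$, where
$$\zeta(t)=\omega-\big[(I-\Pi(t))\otimes F\big](\nu+\varepsilon)-\sum_{j\text{ nonroot}}\Big(\frac{\mathbf 1_{\mathcal D_j}}{N_j}-\mathbf 1_{\{\pi(j)\}}\Big)\otimes F\varepsilon_j'.\tag{5}$$
The vectors $\zeta(0),\zeta(1),\dots$ are centered and independent.

**Proof**: The terms $\phi_j$ cancel when (4) is summed over $i$, as in the edge-based argument of [4]. Hence $\sum_is_i(t)=0$. Induction along the trees gives
$$\hat\alpha_i=\sum_{j\in\mathcal D_i}(\tilde x_j-\tilde x_i+\varepsilon_j),\qquad \hat\beta_i=\tilde x_i-\big[(\Pi\otimes I)(\tilde x+\varepsilon)\big]_i+\sum_{j:\,i\in\mathcal D_j}\frac{\varepsilon_j'}{N_j}.\tag{6}$$
Direct substitution gives
$$\phi_i-\sum_{j:\pi(j)=i}\phi_j=\hat\beta_i+\varepsilon_i-\sum_{j:\pi(j)=i}\varepsilon_j'.$$
Combining these with (4) and $r_i(t+1)=Fr_i(t)+\omega_i$ yields (5). Finally, $\zeta(t)$ is a fixed linear functional of the increments of $w$ on $[t,t+1]$. ∎

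**Algorithm 1.** The forests and the numbers of slots are selected as follows.

1. Let $k_0\ge2$ be the least integer with $R_{k_0}\ge2\max(1,\|F\|)^4$. Let $k_*\ge k_0$ be the least integer with $R_{k_*}\ge N$.
2. At time $t$, use $\mathcal F_{k(t)}$, where $k(t)$ is the largest $k\in[k_0,k_*]$ such that $2^{k-k_0}$ divides $t$.
3. The forest at time $0$ is a single tree. By Lemma 5, for $t\ge1$ the vector $\xi_i(t)$ is then a sum of four parts, generated by $\omega,\nu,\varepsilon,\varepsilon'$. The law of each part does not depend on the numbers of slots. Let $\mu_i$ be the sum of their $L^2$ norms, plus $\|\nu_i\|_{L^2}+2\sqrt n$. Let $\mu_j'$ be the average of $\mu$ over $\mathcal D_j$, and $\mu_j''$ its average over the tree containing $j$. For each coordinate of $\alpha_j$ and $\beta_j$, use
$$\ell_j=1+\big\lceil\log_2[N_j(\mu_j+\mu_j'+\mu_j'')]\big\rceil$$
slots. These numbers have period $2^{k_*-k_0}$ in $t\ge1$. Extend them periodically to $t=0$.

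**Theorem 1.** Under Assumptions 1 and 2, steps (a)–(c) with Algorithm 1 form a linear periodic protocol. For all initial states, it satisfies $J\lesssim1$ and $P\lesssim\Lambda(\mathcal G)$.

**Proof**: For $t\ge1$, Lemma 5 gives
$$\xi(t)=\sum_{\tau=0}^{t-1}(Q_{t,\tau}\otimes F^\tau)\,\zeta(t-1-\tau),\qquad Q_{t,\tau}=M\,\Pi(t-1)\cdots\Pi(t-\tau).$$
Each of the four parts of (5) is a sum of at most $N$ terms $g\otimes\chi$. Here $g$ is deterministic with $\|g\|_1\le2$, and the $\chi$ are independent and centered with $\mathbb E\|\chi\|^2\lesssim1$. Multiplied by $Q\otimes I$, each part therefore has mean square $\lesssim N\|Q\|_{1\to2}^2$, where $\|Q\|_{1\to2}$ is the operator norm from $\ell_1$ to $\ell_2$.

Every $\Pi(t)$ is a contraction in both $\ell_1$ and $\ell_2$. If $2^h\le\tau<2^{h+1}$, one of the times $t-\tau,\dots,t-1$ is divisible by $2^h$. If the forest at that time is a single tree, then $Q_{t,\tau}=0$. Otherwise its trees have at least $R_{k_0+h}/2$ vertices. In both cases $\|Q_{t,\tau}\|_{1\to2}^2\le2/R_{k_0}^{2^h}$. The choice of $k_0$ now gives
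$$\mathbb E\|\xi(t)\|^2\le\sum_i\mu_i^2\lesssim N\Big(1+\sum_{h\ge0}2^h2^{-2^h}\Big)\lesssim N.\tag{7}$$

Next consider the signaling energy. By (6), both $\|\alpha_j\|_{L^2}$ and $N_j\|\beta_j\|_{L^2}$ are at most $N_j(\mu_j+\mu_j'+\mu_j'')$. The second bound uses $\sum N_j^{-2}\le2$ along a path to a root, where the $N_j$ are distinct integers. By Lemma 4, each coordinate costs at most $8\ell_j$.

From (7), $\sum_j\mu_j''=\sum_j\mu_j\lesssim N$. The vertices with $\mu_j'>\eta$ are covered by disjoint sets $\mathcal D_j$ on which the average of $\mu$ exceeds $\eta$. So there are $\lesssim N/\eta$ of them, and
$$\sum_j\log(1+\mu_j')\lesssim N\int_0^\infty\frac{\min(1,1/\eta)}{1+\eta}\,d\eta\lesssim N.$$
The expected energy of step (b) is thus $\lesssim N+\sum_{j\text{ nonroot}}\log N_j$.

This energy is $\lesssim N^2$, and step (b) lasts $1/(3N)$. By the Cauchy–Schwarz inequality, the state displacement that it causes has total mean square $\lesssim N$. The vector of corrections in (4) is $[(\Pi-I)\otimes F]\xi+\zeta-\omega$, which also has mean square $\lesssim N$. By controllability, step (c) costs $\lesssim N$. Together with (7) and $\bar x(t)=\bar r(t)$, these bounds give $\sum_i\mathbb E\|x_i-\bar r\|^2\lesssim N$ throughout $[t,t+1]$. Hence $J\lesssim1$.

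The forest $\mathcal F_k$ is used with frequency at most $2^{k_0-k}$, and the first interval has finite energy. Lemmas 1 and 2 give
$$NP\lesssim\sum_{k\ge k_0}2^{k_0-k}\Big(N+\sum_{l=2}^k2^lG_l\Big)\lesssim N+\sum_{l\ge2}G_l\lesssim N\Lambda(\mathcal G).\qquad∎$$

**Remark 1.** The closed loop is linear, so Theorem 1 also holds when $dw$ is replaced by $f\,dt$, for any centered process $f$ whose covariance operator is at most the identity. This includes independent, centered, bounded stationary inputs with spectral density at most that of the white noise.

**Remark 2.** The protocol relies on exact measurements and short pulses. Theorem 1 bounds averages over agents and, for the power, over time. It does not bound peak inputs or establish robustness to sensor noise.

## IV. A lower bound on the power of all causal protocols

The idea is to hide small random shifts of connected groups of agents inside the noise. Such a shift is visible only at the boundary of its group. Instability forces the controls to reveal every shift, and locality forces them to reveal shifts of very different sizes separately. Each size then consumes its own share of the power.

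The *depth* of a vertex is its distance from $o$. For $l\ge0$, *cut $l$* consists of the edges between depths $2l$ and $2l+1$. Each vertex meets at most one cut.

For $k\ge1$, put $K_k=2^{8^k}$, so that $K_{k+1}=K_k^8$. Call $l\ge0$ *$k$-admissible* if $\lfloor l/K_k\rfloor$ is even. For such $l$, consider the subgraph induced on the *slab* of depths in $(2l,\,2l+2K_k]$. A connected component of it with at most $K_k^3$ vertices is a *$k$-block of index $l$*. Three facts follow from these definitions.

- **(B1)** Each vertex lies in at most $K_k$ of these slabs, and so in at most $K_k$ $k$-blocks.
- **(B2)** An edge leaving a $k$-block of index $l$ lies in cut $l$ or cut $l+K_k$.
- **(B3)** Each edge leaves at most one $k$-block, because $l$ and $l-K_k$ cannot both be admissible.

A *track* is a path along which the depth strictly decreases.

**Lemma 6.** For each integer $\rho\ge K_{k+2}$, there are vertex-disjoint tracks and a set $\mathcal E_k$ of cut edges on them with the following properties. Each $e\in\mathcal E_k$ has at least $K_{k+1}$ cut edges on each side of it on its track. It leaves a $k$-block $Q_e$ containing its deeper end. The blocks $Q_e$ are distinct, and
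$$32|\mathcal E_k|\ge\rho\Psi(\rho)-\rho-N/K_k.\tag{8}$$

**Proof**: Order the vertices at random, and keep each vertex that comes first in its ball of radius $\rho$. The resulting set is $\rho$-separated and has expected size $\Psi(\rho)$; this is the Caro–Wei argument. Fix an outcome of at least that size. The balls of radius $\rho/2$ around its points are disjoint.

Discard the point of depth at most $\rho/2$, if there is one. Also discard the points whose ball has more than $\rho K_k$ vertices; there are at most $N/(\rho K_k)$ of them. From each remaining point, take a track of length $\lfloor\rho/4\rfloor$. It suffices to find $\rho/32$ suitable edges on each track.

A track crosses at least $\lfloor\rho/8\rfloor$ consecutive cuts. Remove its first and last $K_{k+1}$ cut edges. At least $\rho/16-2K_{k+1}$ of the others lie in cuts $l$ that are $k$-admissible. For such an edge $e$, let $Q_e$ be the component of the slab of index $l$ that contains its deeper end.

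Note that $K_k^3\le\rho/4$. If $|Q_e|>K_k^3$, connectedness puts more than $K_k^3$ vertices of $Q_e$ in the ball. By (B1), this happens for at most $\rho K_k^2/K_k^3\le\rho/256$ edges. At least $\rho/32$ edges remain. For these, $Q_e$ is a block contained in the ball. Blocks from one track have different indices, and blocks from different tracks are disjoint. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $A$ have an eigenvalue with positive real part. Then every protocol for (3) with $J<\infty$ has $P\gtrsim\Lambda(\mathcal G)$. Consequently,
$$P^*(\mathcal G)\asymp\Lambda(\mathcal G).$$

**Proof**: Assume $P<\infty$.

*1) The unstable mode.* Choose $\psi\ne0$ with $\psi^*A=\lambda\psi^*$ and $a=\operatorname{Re}\lambda>0$. By controllability, $b=\psi^*B$ is nonzero; normalize it so that $\|b\|=1$. Put
$$z_i=\psi^*(x_i-\bar x),\qquad v(t)=\frac1N\sum_i\mathbb E|z_i|^2,\qquad p(t)=\frac1N\mathbb E\|u\|^2.$$
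The function $v$ is bounded because $J<\infty$. By Itô's formula,
$$\dot v\ge2av-2\sqrt{vp}+\frac{N-1}{N}\ge av-\frac pa+\frac12.$$
Write $v_T=T^{-1}\int_0^Tv\,dt$ and $v_\infty=\limsup_Tv_T$. Averaging over time gives
$$P\ge a^2v_\infty+a/2.\tag{9}$$

*2) Hidden variables.* Put $T_k=(4/a)\log K_k$, so that $e^{-2aT_k}=1/K_{k+1}$. Let $k_1\ge1$ be the least integer with $T_{k_1}\ge1$. The *levels* are the integers $k\ge k_1$ with $K_{k+2}\le N$. For each level, choose $\rho_k$ maximizing $\rho\Psi(\rho)$ among the integers $\rho\le N$ in $[K_{k+2},K_{k+3})$. Apply Lemma 6 with $\rho=\rho_k$.

Fix a large horizon $T$. For each level, averaging over offsets gives a grid in $[0,T]$ with spacing $T_k$ such that
$$\sum_{\tau\in\text{grid}}v(\tau)\le Tv_T/T_k.\tag{10}$$
The intervals between consecutive grid points are the *windows* of level $k$. Their number lies between $T/T_k-2$ and $T/T_k$.

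Fix a real input $g$ supported on $[0,1]$ with $\int\|g\|^2dt=1$ and $\gamma:=\int e^{-\lambda t}bg(t)\,dt\ne0$. Let $\iota=(k,Q,\tau)$ range over levels, $k$-blocks and starting times of level-$k$ windows, and define
$$g_\iota(t)=K_k^{-3}\,\mathbf 1_Q\otimes g(t-\tau).$$
By (B1) and $|Q|\le K_k^3$, every square-integrable $f$ satisfies
$$\sum_\iota\Big(\int g_\iota^Tf\,dt\Big)^2\le\sum_kK_k^{-2}\int\|f\|^2dt\le\frac12\int\|f\|^2dt.$$
Hence the Gram matrix $\Gamma$ of the $g_\iota$ satisfies $2\Gamma\le I$.

Enlarge the probability space by a standard Wiener process $\tilde w$ and a vector $\chi\sim\mathcal N(0,I-2\Gamma)$, independent of each other and of the original space. Set
$$W=\frac{w+\tilde w}2,\qquad W'=\frac{w-\tilde w}2,\qquad \theta_\iota=2\int g_\iota^TdW'+\chi_\iota,\qquad W''(t)=W'(t)-\sum_\iota\theta_\iota\int_0^tg_\iota.$$
A covariance computation shows that the $\theta_\iota$ are independent standard normal variables, and that $W$, $W''$ and $\theta$ are independent. Let $\mathcal Z$ consist of $W''$ and the seed, and let $Y(t)=\int_0^tu\,d\tau+W(t)$. Then
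$$dx=(I\otimes A)x\,dt+(I\otimes B)\Big(dY+dW''+\sum_\iota\theta_\iota g_\iota\,dt\Big).\tag{11}$$

Given $(\mathcal Z,\theta)$, the control is therefore a nonanticipative functional of $Y$. The future increments of $W$ are independent of the past and of $(W',\chi)$, so $W$ remains a Wiener process under this conditioning. Thus Lemma 3 applies. Mutual information is at most the average relative entropy from any fixed reference law. This gives the bound of [15]:
$$I(\theta;Y_{[0,T]}\mid\mathcal Z)\le\mathbb E\int_0^T\|u\|^2dt.\tag{12}$$

*3) Conditional independence.* Fix a level $k$ and a time $t\le T$. Let $\mathcal H_k(t)$ be generated by $\mathcal Z$, by $Y_{[0,t]}$, and by the variables of levels at most $k$ whose windows start before $t$. Divide the variables of levels above $k$ into *classes* according to the index of their block modulo $K_{k+1}$.

By (11), for given $(\mathcal Z,Y)$, the difference $x_j-x_i$ across an edge involves $\theta_\iota$ only if that edge leaves the block of $\iota$. Each agent meets at most one cut, and $K_{k+1}$ divides $K_{k'}$ for $k'>k$. By (B2), all variables above level $k$ that enter $u_i$ therefore belong to one class.

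The density of $Y_{[0,t]}$ in Lemma 3 is a product of one factor for each agent. It does not involve variables whose windows start at or after $t$. Since the prior law of $\theta$ is also a product, Bayes' formula shows that the classes are conditionally independent given $\mathcal H_k(t)$.

*4) Prediction of edge states.* For a track edge $e=\{i,j\}$ with $j$ deeper, put
$$\eta_e=z_j-z_i,\qquad \tilde\eta_e(t)=\eta_e(t)-\mathbb E[\eta_e(t)\mid\mathcal H_k(t)].$$
If $e$ is not a cut edge, then $\tilde\eta_e=0$. If $e$ lies in cut $l$, then, given $\mathcal H_k(t)$, the variable $\tilde\eta_e$ depends only on the class $l\bmod K_{k+1}$.

Consider a run of $K_{k+1}$ consecutive cut edges on a track, with end vertices $i$ and $j$. Their errors belong to different classes, so they are orthogonal. They sum to the prediction error of $z_j-z_i$. Hence
$$\sum_{e\in\text{run}}\mathbb E|\tilde\eta_e|^2\le\mathbb E|z_j-z_i|^2\le2\mathbb E|z_i|^2+2\mathbb E|z_j|^2.$$
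Each edge of $\mathcal E_k$ lies in $K_{k+1}$ runs, and each vertex is an end of at most one run. Also, the edges of $\mathcal E_k$ are vertex-disjoint. It follows that
$$\sum_{e\in\mathcal E_k}\mathbb E|\tilde\eta_e(t)|^2\le\frac{2Nv(t)}{K_{k+1}},\qquad\sum_{e\in\mathcal E_k}\mathbb E|\eta_e(t)|^2\le2Nv(t).\tag{13}$$

*5) Decoding.* Order the variables by increasing level and then by starting time, breaking ties arbitrarily. Take $e\in\mathcal E_k$, a level-$k$ window $[\tau,\tau']$, and $\iota=(k,Q_e,\tau)$. By (11) and (B3),
$$e^{-\lambda T_k}\eta_e(\tau')-\tilde\eta_e(\tau)=\gamma K_k^{-3}\theta_\iota+S+S'.\tag{14}$$
Here $S$ is a function of $\mathcal Z$, $Y$ and the variables preceding $\theta_\iota$. The term $S'$ comes from pulses of higher levels during the window.

For each $k'>k$, at most one such pulse contributes, by (B3) and $T_{k'}\ge8T_k$. Its coefficient has modulus at most $K_{k'}^{-3}$. Thus $\mathbb E|S'|^2\le1/K_{k+1}$.

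Let $D_\iota$ be the mean-square error of $-\operatorname{Re}(K_k^3S/\gamma)$ as an estimate of $\theta_\iota$. Summing over $e\in\mathcal E_k$ and the windows of level $k$, and using (10), (13) and (14), gives
$$\sum D_\iota\le\frac{3K_k^6N}{|\gamma|^2K_{k+1}}\sum_{[\tau,\tau']}\big[2v(\tau')+2v(\tau)+1\big]\le\frac{3NT(4v_T+1)}{|\gamma|^2K_k^2}.\tag{15}$$

The Gaussian law maximizes entropy for a given variance. Therefore
$$I(\theta_\iota;Y_{[0,T]}\mid\mathcal Z,\text{ preceding variables})\ge\frac12\log\frac1{D_\iota}\ge\frac12\big(\log K_k-K_kD_\iota\big).$$
Add these terms by the chain rule; the remaining variables contribute nonnegative terms. Apply (12) and (15), divide by $NT$, and let $T\to\infty$. Since $(\log K_k)/T_k=a/4$ and $\sum_k1/K_k<2/3$,
$$\frac a{8N}\sum_k|\mathcal E_k|\le P+\frac{4v_\infty+1}{|\gamma|^2}.\tag{16}$$

*6) Summation over levels.* The sum of $1/(\rho\log\rho)$ over each range $[K_{k+2},K_{k+3})$ is less than $3$. The radii below $K_{k_1+2}$ contribute $\lesssim1$ to (1). Also $\sum_k\rho_k\le3N$, because the last two terms are each at most $N$ and the others total at most $2N^{1/8}$. By (8), (16) and (9),
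$$\Lambda(\mathcal G)\lesssim1+\frac1N\sum_k\rho_k\Psi(\rho_k)\lesssim1+\frac1N\sum_k|\mathcal E_k|\lesssim1+P+v_\infty\lesssim P.$$
The matching upper bound is Theorem 1. ∎

**Remark 3.** The proof uses only that the disagreement $x_i-\bar x$ is bounded in mean square, so it also applies to consensus with no prescribed consensus value. Under the hypotheses of Theorem 2, tracking the true average from relative outputs therefore costs the same, up to constants, as merely staying together using relative states.

**Remark 4.** Step 3 requires that the controls use relative measurements only, as the algorithms of [4] do. The theorem does not cover agents that also feed back their absolute states or have a separate communication network.

## V. Examples

Under the hypotheses of Theorem 2, evaluating (1) gives the following orders for large $N$. The constants do not depend on $q$.

| Graph | Order of $V_i(\rho)$ | Order of $P^*(\mathcal G)$ |
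|---|---|---|
| Path or ring | $\rho$ | $\log\log N$ |
| Ring with $q$ neighbors on each side | $\min(q\rho,N)$ | $1+q^{-1}\log\log N$ |
| $q\times(N/q)$ grid, $q\le\sqrt N$ | $\min(\rho^2,q\rho,N)$ | $1+q^{-1}\log\log N$ |
| Square grid | $\min(\rho^2,N)$ | $1$ |

Since $V_i(\rho)\ge\rho$ for $\rho\le N$ on every connected graph, the path has the worst possible order. On a ring, a power bound independent of $N$ is possible exactly when the sensing range $q$ is at least of order $\log\log N$.

For comparison, take $A=a>0$ and $B=C=1$. The linear term of the algorithm in [4] has the form $u=-cLx$, where $L$ is the Laplacian, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Used alone, it keeps the error bounded only if $c>a/\lambda_2$, and then
$$P=\frac1N\sum_{i=2}^N\frac{c^2\lambda_i^2}{2(c\lambda_i-a)}\ge\frac{c\operatorname{tr}L}{2N}\ge\frac a{2\lambda_2}.$$
This lower bound is of order $N^2$ on a path and $N$ on a square grid. The optimal orders are $\log\log N$ and $1$.

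## VI. Conclusions

For controllable, observable and exponentially unstable reference dynamics driven by white noise, the least average power for tracking from exact relative outputs has been determined within constant factors on every connected undirected graph. It is governed by the growth of neighborhoods, and no nonlinear, adaptive or randomized protocol improves on a linear periodic one by more than a constant factor. The optimal constants, and the corresponding limits under sensor noise or peak input constraints, remain open.
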